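# Dimension-Insensitive Zeroth-Order Optimization under Solution Sparsity Requires Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth convex zeroth-order optimization in $\mathbb R^d$ when some minimizer has 1-norm at most $R$ and the gradient may be dense. Randomized methods, such as the SI-SGF algorithm of Liu and Yang, solve this problem with a number of queries logarithmic in $d$. We prove that this guarantee cannot be derandomized. Let $L$ be the smoothness constant, $\epsilon$ the accuracy, and $\Lambda=LR^2/\epsilon$. If $\Lambda\ge C$ and $d\ge C\Lambda^2\ln\Lambda$ for a universal constant $C$, the deterministic query complexity with exact function values is $\Theta(d\Lambda^{1/3})$. If also the objective has condition number at most $\kappa$, where $\kappa\ge C$, and an $s$-sparse minimizer, the complexity is $\Theta(d\min\{s,\sqrt\kappa\ln(1+\Lambda^{1/3}/\sqrt\kappa)\})$. Using $b$ random bits lowers these bounds by a factor of order at most $2^b$. Conversely, when the other parameters are fixed, $O(d2^{-b}+\ln d)$ queries suffice, even with stochastic noise. Thus about $\log_2 d$ random bits are necessary and sufficient for dimension insensitivity.

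## 1 Introduction

Zeroth-order optimization (ZOO) minimizes a function using only its values. Its cost usually grows polynomially with the number of variables, and much work has sought structures that prevent this growth.

We consider the stochastic ZOO problem in the form studied by Liu and Yang [14]:

$$\min_{x\in\mathbb R^d}\ \{F(x):=\mathbb E[f(x,\xi)]\},\tag{1}$$

where $d\ge3$, $F$ is convex, and $f(\cdot,\xi)$ is differentiable. We keep their assumptions and numbering.

**Assumption 1.** Independent copies of $\xi$ can be drawn.

**Assumption 2.** A query at a pair $(x,\xi)$ returns $f(x,\xi)$.

**Assumption 3.** For all $x$, $\mathbb E\nabla f(x,\xi)=\nabla F(x)$ and $\mathbb E\|\nabla f(x,\xi)-\nabla F(x)\|^2\le\sigma^2$.

**Assumption 4.** Almost surely, $\nabla f(\cdot,\xi)$ is $L$-Lipschitz in the Euclidean norm.

**Assumption 5.** Some minimizer $x^*$ of $F$ satisfies $\|x^*\|_1\le R$.

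Two further conditions are optional.

**Assumption 6.** $F$ is $\mu$-strongly convex.

**Assumption 7.** The minimizer in Assumption 5 has at most $s$ nonzero entries.

We write $\Lambda:=LR^2/\epsilon$ and $\kappa:=L/\mu$. We put $\kappa=\infty$ when Assumption 6 is absent and $s=\infty$ when Assumption 7 is absent. An instance is *noise-free* if $\xi$ is constant. Such an instance satisfies Assumption 3 for every $\sigma$.

Several dimension-insensitive methods assume that the gradient is sparse or compressible [1, 2, 24]. The point of [14] is that Assumption 5 can replace this requirement. Their SI-SGF algorithm uses $O((D_0+R)^3L\sigma^2\epsilon^{-3}\ln d)$ queries, where $D_0$ is the squared initial distance to $x^*$. They hypothesize that their rates are optimal, although a method of Gorbunov, Dvurechensky and Gasnikov [7] attains $\widetilde O(\Lambda+\sigma^2R^2/\epsilon^2)$ under the same assumptions.

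Both algorithms draw a new random direction for each finite difference. When the gradient is sparse, such randomness is dispensable, because one fixed compressed-sensing matrix recovers every sparse vector [3]. We ask whether the result of [14] can be improved in the same way, or whether randomization is the price of giving up gradient sparsity.

A *$b$-bit algorithm* is a family of $2^b$ deterministic algorithms, one of which is selected uniformly at random, independently of the samples. Each member knows the problem parameters and may compute without limit. It may query any points adaptively, reuse samples, and output any point $\hat x\in\mathbb R^d$. Its query count is the worst-case count. The case $b=0$ is that of deterministic algorithms. Define

$$\Psi:=\min\Big\{s,\ \sqrt\kappa\,\ln\big(1+\Lambda^{1/3}/\sqrt\kappa\big)\Big\},\tag{2}$$

where the second entry is read as $\Lambda^{1/3}$ when $\kappa=\infty$.

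Suppose that $\Lambda$ and $\kappa$ exceed a universal constant $C$ and that $d\ge C\Lambda^2\ln\Lambda$. Our main result, Theorem 1, shows that a $b$-bit algorithm needs $\Omega(2^{-b}d\Psi)-1$ queries, even on noise-free instances. Theorem 2 gives a deterministic algorithm with $O(d\Psi)$ queries on such instances. The deterministic noise-free complexity in this regime is therefore $\Theta(d\Psi)$, with no logarithmic gap in any parameter. Theorem 3 shows that the factor $2^{-b}d$ is attainable, with or without noise, up to an additive $\ln d$ and factors that do not depend on $d$ or $b$.

**Table 1.** Query bounds under Assumptions 1–5, for $\Lambda,\kappa\ge C$ and $d\ge C\Lambda^2\ln\Lambda$. Without Assumptions 6 and 7, $\Psi=\Lambda^{1/3}$.

| Result | Random bits | Bound | Noise |
|---|---|---|---|
| [14] | unlimited | $O((D_0+R)^3L\sigma^2\epsilon^{-3}\ln d)$ | allowed |
| [7] | unlimited | $\widetilde O(\Lambda+\sigma^2R^2/\epsilon^2)$ | allowed |
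| [6, Theorem 3.1] | unlimited | $\Omega(\Lambda)$ | not needed |
| Theorem 1 | $b$ | $\Omega(2^{-b}d\Psi)-1$ | not needed |
| Theorem 2 | $0$ | $O(d\Psi)$ | none |
| Theorem 3 | $b\le\log_2d$ | $O\big((1+\sigma^2R^2/\epsilon^2)(\Lambda^4d2^{-b}+\Lambda^7\ln d)\big)$ | allowed |

The closest earlier results are recent lower bounds for exact function values. Kerger [11] proved a nearly quadratic deterministic bound for Lipschitz convex functions. For smooth convex functions with a minimizer in a *Euclidean* ball of radius $R$, the bound $\Omega(d\sqrt\Lambda)$ holds in high dimension. It is due to Wu et al. [25] for deterministic algorithms and to Dorn et al. [6] for randomized ones, so randomization gains nothing there.

Under Assumption 5, Dorn et al. also obtain $\Omega(\sqrt{d\Lambda})$ for $32d\le\Lambda\le d^3$. Their bound stops growing with $d$ once $d$ exceeds $\Lambda$. By [7, 14], no argument valid for randomized algorithms can give polynomial growth in $d$ beyond that point. Gaps between deterministic and randomized methods are known for finding stationary points of nonconvex functions [12, 20]. Our hard functions are strongly convex.

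The exponent $1/3$ is familiar from first-order optimization over the 1-norm ball. There the lower bound is due to Guzmán and Nemirovski [8]. It was attained by Ouyang [19] for quadratics and, up to logarithms, in [15, 16] in general. Theorem 1 says that a deterministic zeroth-order algorithm must pay order $d$ for each of those gradient evaluations.

### 1.1 Outline

Section 2 introduces a family of quadratic forms. Section 3 builds a resisting oracle from them. Section 4 proves the three theorems, and Section 5 concludes. Two technical proofs appear in Appendix A.

### 1.2 Notations

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|x\|_0$ the number of nonzero entries. Symmetric matrices carry the Frobenius inner product. We write $[d]=\{1,\dots,d\}$, $P_V$ for the orthogonal projector onto $V$, and

$$p\odot a:=pa^\top+ap^\top .$$

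The standard basis of $\mathbb R^{d+1}$ is $e_0,\dots,e_d$. A point $x\in\mathbb R^d$ is lifted to $\bar x=(1,x)$, and a direction $h\in\mathbb R^d$ is identified with $(0,h)$. The letters $c,C$ denote positive universal constants, which we do not optimize.

## 2 Hiding coordinates in a quadratic function

We begin with one hidden coordinate. The averaging step below is the one used by Cohen, Dahmen and DeVore [5] to rule out deterministic Euclidean instance optimality in compressed sensing.

**Example 1.** Let a deterministic rule select at most $d/2$ points, and answer each point $x$ by $\frac12\|x\|^2$. Let $V$ be the span of the points. Since $\sum_j\|P_Ve_j\|^2\le d/2$, there is an index $j$ for which $v:=P_Ve_j$ and $w:=e_j-v$ satisfy $\|v\|^2\le\frac12\le\|w\|^2$. Put

$$T=I-\frac{vw^\top}{\|w\|^2},\qquad F(x)=\tfrac12\|T(x-e_j)\|^2-\tfrac12\|w\|^2 .$$

The map $T$ fixes $V$ pointwise and sends $e_j$ to $w\perp V$. Hence $F(x)=\frac12\|x\|^2$ on $V$, in agreement with all answers. Since $T^{-1}=I+vw^\top/\|w\|^2$, we have $\frac14I\preceq\nabla^2F\preceq4I$. The minimizer is $e_j$, and every selected point has suboptimality at least $\frac14$.

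To obtain a bound larger than $d$, we hide many coordinates in sequence, following the tridiagonal quadratics of Nemirovski and Nesterov [17, 18]. As Example 1 suggests, hiding a coordinate requires adding to it a possibly dense vector of constant length. In the usual chain these vectors would enter the minimizer and destroy its sparsity. The following chain makes them cancel.

Fix an integer $m\ge2$ and $\rho\in[\frac12,1]$, and set

$$\gamma=(1+\rho^2)^{-1/2},\qquad \ell=\sum_{i=0}^{m-1}\rho^i,\qquad\tau=\rho^{m-1}.$$

A *chain* consists of mutually orthogonal vectors $u_0=e_0,u_1,\dots,u_m,w_1,\dots,w_{m-1}$ in $\mathbb R^{d+1}$ with $\|u_i\|=1$ and $\|w_i\|^2\le\frac12$. Given a chain, let

$$p_0=e_0,\qquad a_i=\gamma(u_i+\rho w_i),\quad p_i=\gamma(\rho u_i-w_i)\quad(1\le i<m),\qquad a_m=u_m,\tag{3}$$

and define

$$B=I-\sum_{i=1}^mp_{i-1}\odot a_i,\qquad z=e_0+\sum_{i=1}^m\zeta_iu_i .$$

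Here $\zeta_i=\rho^{i-1}/\gamma$ for $i<m$, and $\zeta_m=\tau$. Note that $\sum_i\zeta_i\le\sqrt2\,\ell$ and $\|z\|^2\le3\ell$. The vector $z$ does not involve the $w_i$.

**Lemma 1.** *Every chain has the following properties.*

*(a) $0\preceq B\preceq2I$, $Bz=0$, and $\langle a_m,z\rangle=\langle p_{m-1},z\rangle=\tau$.*

*(b) If $h\perp e_0$ and $\|h\|_B:=(h^\top Bh)^{1/2}$, then*

$$\|h\|\le4\ell\|h\|_B,\qquad \max\{|\langle a_m,h\rangle|,|\langle p_{m-1},h\rangle|\}\le3\sqrt\ell\,\|h\|_B .$$

*Proof.* For $1\le i<m$, (3) gives $a_ia_i^\top+p_ip_i^\top=u_iu_i^\top+w_iw_i^\top$. Thus

$$J:=\sum_{i=1}^m(a_ia_i^\top+p_{i-1}p_{i-1}^\top)=\sum_{i=0}^mu_iu_i^\top+\sum_{i=1}^{m-1}w_iw_i^\top\preceq I .$$

It follows that $B\preceq I+J\preceq2I$ and

$$B=\sum_{i=1}^m(a_i-p_{i-1})(a_i-p_{i-1})^\top+(I-J)\succeq0 .\tag{4}$$

We have $Jz=z$ and $\langle a_i,z\rangle=\langle p_{i-1},z\rangle=\rho^{i-1}$ for each $i$. This proves (a).

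For (b), let $h_\perp$ be the component of $h$ orthogonal to all the $u_i$. Put $y_i=\langle a_i,h\rangle$, $\beta_i=\langle w_i,h\rangle$ and $D_i=\langle a_i-p_{i-1},h\rangle$, with $y_0=\beta_0=0$. Since $\sum_i\beta_i^2\le\frac12\|h_\perp\|^2$, identity (4) yields

$$\|h\|_B^2\ge\sum_iD_i^2+\tfrac12\|h_\perp\|^2\ge\sum_iD_i^2+\sum_i\beta_i^2 .$$

For $1\le i<m$ we have $p_i=\rho a_i-w_i/\gamma$, and also $\langle p_0,h\rangle=0$. Therefore $y_i=\rho y_{i-1}+t_i$ with $t_i=D_i-\beta_{i-1}/\gamma$, and $\sum_it_i^2\le3\|h\|_B^2$. The Cauchy–Schwarz inequality and Young's convolution inequality give

$$y_m^2\le3\ell\|h\|_B^2,\qquad\sum_iy_i^2\le3\ell^2\|h\|_B^2 .$$

The second claim follows because $\langle p_{m-1},h\rangle=y_m-D_m$. Finally, $\langle u_i,h\rangle=y_i/\gamma-\rho\beta_i$ for $1\le i<m$, and $\langle u_m,h\rangle=y_m$. Hence

$$\|h\|^2\le3\sum_iy_i^2+3\sum_i\beta_i^2+\|h_\perp\|^2\le(9\ell^2+5)\|h\|_B^2\le16\ell^2\|h\|_B^2 .\qquad\square$$

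## 3 The proposed resisting oracle

The oracle adds one link $p_{i-1}\odot a_i$ after each stage of $\lfloor d/100\rfloor$ queries. The queries may soon span $\mathbb R^d$, so a new link cannot be chosen orthogonal to all of them.

We therefore regard a query $x$ as the linear measurement $\bar x\bar x^\top$ of a symmetric matrix. The current stage is defeated by the choice of $a_i$. Earlier stages are defeated by a small matrix correction. The correction is small because $p_{i-1}$ is chosen after those stages have ended.

Let $\mathcal V_i$ be the span of the matrices $\bar x\bar x^\top$ over the queries of stages $1,\dots,i$, with $\mathcal V_0=\{0\}$. Let $\Pi_i$ be the orthogonal projector onto $\mathcal V_i$. Define the seminorm

$$|p|_i^2:=\sum_{j=0}^d\|\Pi_i(p\odot e_j)\|_F^2 .$$

If $\{X_t\}$ is an orthonormal basis of $\mathcal V_i$, then $|p|_i^2=4\sum_t\|X_tp\|^2$. Consequently, for every orthogonal projector $P$ on $\mathbb R^{d+1}$,

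$$\sum_j|Pe_j|_i^2\le4\dim\mathcal V_i,\qquad\sum_j\|\Pi_i(p\odot Pe_j)\|_F^2\le|p|_i^2 .\tag{5}$$

**Algorithm 1 (resisting oracle).** Set $G_0=I$ and $u_0=p_0=e_0$. For $i=1,\dots,m$, perform the following steps.

**Step 1.** If $i<m$, answer the next $\lfloor d/100\rfloor$ queries $x$ by $\frac12\bar x^\top G_{i-1}\bar x$. Stage $m$ contains no queries.

**Step 2.** Let $U$ be the span of $u_0,\dots,u_{i-1},w_1,\dots,w_{i-1}$, and let

$$W=\big(U+\{Xp_{i-1}:X\in\mathcal V_i,\ X\perp\mathcal V_{i-1}\}\big)^\perp .$$

Choose $j=j_i\in[d]$ such that

$$\begin{gathered}\|P_Ue_j\|^2\le\frac{12m}d,\qquad\|P_{W^\perp}e_j\|^2\le\frac19,\qquad|P_{U^\perp}e_j|_i^2\le\frac m4,\qquad|P_We_j|_i^2\le\frac m4,\\ \|\Pi_{i-1}(p_{i-1}\odot P_We_j)\|_F^2\le\frac{36m}d .\end{gathered}\tag{6}$$

**Step 3.** For a sign $\varsigma_i\in\{-1,1\}$, set

$$u_i=\varsigma_i\frac{P_{U^\perp}e_j}{\|P_{U^\perp}e_j\|},\qquad v_i=\frac{P_Wu_i}{\|P_Wu_i\|^2},\qquad w_i=\frac{v_i-u_i}\rho .$$

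Define $a_i$, and $p_i$ if $i<m$, by (3). Put $E_i=\Pi_i(p_{i-1}\odot a_i)$. Changing the sign negates $E_i$, so we may choose $\varsigma_i$ with $\langle E_i,\sum_{l<i}E_l\rangle\le0$.

**Step 4.** Set $G_i=G_{i-1}-p_{i-1}\odot a_i+E_i$.

**Lemma 2.** *If $d\ge400m$, Algorithm 1 is well defined and produces a chain. Moreover:*

*(a) Every query $x$ receives the answer $\frac12\bar x^\top G_m\bar x$ and satisfies $\bar x^\top(G_m-G_{m-1})\bar x=0$.*

*(b) $\|u_i-\varsigma_ie_{j_i}\|\le5\sqrt{m/d}$ and $\|E_i\|_F\le7\sqrt{m/d}$ for all $i\in[m]$, and $\|G_m-B\|_F\le7m/\sqrt d$.*

*Proof.* We maintain the invariant $|p_{i-1}|_{i-1}^2\le6m$, which is trivial for $i=1$.

At stage $i$ we have $\dim U\le2m$, $\dim W^\perp\le2m+d/100\le3d/200$, and $\dim\mathcal V_i\le md/100$. Let $j$ be uniform on $[d]$. By (5) and the invariant, the five left-hand sides in (6) have expectations at most

$$2m/d,\qquad3/200,\qquad m/25,\qquad m/25,\qquad6m/d .$$

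By Markov's inequality, each condition fails with probability at most $1/6$. Hence some index satisfies all five.

Let $\nu=\|P_{U^\perp}e_j\|$. Since $W\subseteq U^\perp$, we have $\nu^2\ge\|P_We_j\|^2\ge\frac89$ and

$$v_i=\varsigma_i\frac{\nu}{\|P_We_j\|^2}P_We_j,\qquad\frac{\nu}{\|P_We_j\|^2}\le\frac98 .\tag{7}$$

Both $u_i$ and $v_i$ lie in $U^\perp$. Also $\langle v_i,u_i\rangle=1$ and $\|v_i\|^2\le\frac98$. Thus $w_i$ is orthogonal to $U$ and to $u_i$, and $\|w_i\|^2\le1/(8\rho^2)\le\frac12$, as a chain requires. Furthermore,

$$\|u_i-\varsigma_ie_j\|^2=2-2\nu\le2(1-\nu^2)\le24m/d .$$

For $i<m$ we have $a_i=\gamma v_i$ and $p_i=u_i/(\gamma\rho)-\gamma v_i/\rho$. By (6) and (7), both $|u_i|_i$ and $|v_i|_i$ are at most $\frac9{16}\sqrt m$. Therefore

$$|p_i|_i\le\Big(\sqrt5+\frac4{\sqrt5}\Big)\frac9{16}\sqrt m\le\sqrt{6m},$$

which restores the invariant. For $i=m$ we have $W=U^\perp$, so $a_m=u_m=v_m$.

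In both cases $a_i\in W$. Hence $\langle X,p_{i-1}\odot a_i\rangle=2a_i^\top Xp_{i-1}=0$ for every $X\in\mathcal V_i$ orthogonal to $\mathcal V_{i-1}$. It follows that $E_i=\Pi_{i-1}(p_{i-1}\odot a_i)$. Now (6) and (7) give $\|E_i\|_F\le7\sqrt{m/d}$. By the choice of signs,

$$\|G_m-B\|_F^2=\Big\|\sum_iE_i\Big\|_F^2\le\sum_i\|E_i\|_F^2\le49m^2/d .$$

Finally, $G_i-G_{i-1}\perp\mathcal V_i$, and the spaces $\mathcal V_i$ increase. No update changes the value at an earlier query, which proves (a). $\square$

The quadratic defined by $G_m$ is almost stationary at a sparse point. Changing it inside a small ellipsoid that contains no query makes that point the exact minimizer.

**Proposition 1.** *Let $d\ge10^{12}m\ell^5/\tau^4$. Consider any deterministic rule that selects at most $(m-1)\lfloor d/100\rfloor$ points, each depending on the function values at the earlier ones. There is a twice continuously differentiable $F$, with minimizer $x^*$, such that*

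$$\frac1{32\ell^2}I\preceq\nabla^2F\preceq3I,\qquad\|x^*\|_0\le m,\qquad\|x^*\|_1\le\sqrt2\,\ell,$$

*and every point $x$ that the rule selects on $F$ satisfies $F(x)-F(x^*)\ge\tau^2/(576\ell)$.*

*Proof.* See Appendix A.1. $\square$

## 4 Main complexity results

### 4.1 The lower bound

**Theorem 1.** *There are universal constants $c_1,C_1>0$ with the following property. Suppose that $\Lambda\ge C_1$, $\kappa\in[C_1,\infty]$, $s\in\{1,2,\dots,\infty\}$ and $d\ge C_1\Lambda^2\ln\Lambda$. Let a $b$-bit algorithm make at most $N$ queries, where*

$$2^b(N+1)\le c_1\,d\,\Psi .$$

*Then there is a noise-free instance satisfying Assumptions 1–7 with these parameters on which $F(\hat x)-F(x^*)>\epsilon$ for every value of the random bits.*

*Proof.* Run the $2^b$ members one after another, and count each output as an additional query. On noise-free instances this is a deterministic rule selecting at most $2^b(N+1)$ points. It suffices to make all these points more than $\epsilon$-suboptimal.

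If $s=1$, use the function $\frac{LR^2}4F(x/R)$ with $F$ from Example 1. It is $L$-smooth and $L/16$-strongly convex, its minimizer is $Re_j$, and all selected points have gap at least $LR^2/16>\epsilon$.

Let $s\ge2$. Apply Proposition 1 to the correspondingly rescaled rule, and use the function $\frac{Lt^2}3F(x/t)$ with $t=R/(\sqrt2\ell)$. It is $L$-smooth and $L/(96\ell^2)$-strongly convex. Its minimizer is $m$-sparse and has 1-norm at most $R$. Every selected point has gap at least $LR^2\tau^2/(3456\ell^3)$.

Put $\alpha=\Lambda^{1/3}/16$ and $k=\sqrt\kappa/10$. For large $C_1$ we have $\alpha\ge2e$ and $k\ge2$. Since $16^3>3456$, it remains to choose $m$ and $\rho$ so that

$$2\le m\le s,\qquad m\ge c\Psi,\qquad\ell\le k,\qquad\ell^3/\tau^2\le\alpha^3,\qquad m\ell^5/\tau^4\le\Lambda^2\ln\Lambda .\tag{8}$$

*Case (i): $\alpha\le ek$.* This includes $\kappa=\infty$. Take $\rho=1$ and $m=\min\{s,\lfloor\alpha/e\rfloor\}$. Then $\ell=m$ and $\tau=1$. Since $\Psi\le\min\{s,16\alpha\}$, all of (8) holds.

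*Case (ii): $\alpha>ek$.* Take

$$\rho=1-1/k,\qquad m=\min\{s,\ 1+\lfloor\tfrac34k\ln(\alpha/k)\rfloor\}.$$

Then $m\ge2$ and $\ell\le k$. Since $\rho\ge e^{-2/k}$, we have $\tau^{-2}\le e^{4(m-1)/k}\le(\alpha/k)^3$. Hence $\ell^3/\tau^2\le\alpha^3$ and $m\ell^5/\tau^4\le\alpha^6m/k\le\Lambda^2\ln\Lambda$. The second entry in (2) equals $10k\ln(1+1.6\alpha/k)\le20k\ln(\alpha/k)$, so $m\ge3\Psi/80$.

In either case Proposition 1 permits $(m-1)\lfloor d/100\rfloor\ge md/400\ge c_1d\Psi$ points. $\square$

**Remark 1.**

- The theorem applies to SI-SGF with any fixed sequence of perturbation directions, for all step sizes, thresholds, mini-batch sizes and output schemes.
- In smaller dimensions, take $\rho=1$ and $m=\lfloor\min\{\Lambda^{1/3}/16,\ d^{1/6}/100\}\rfloor$, and use Example 1 if $m<2$. For $\kappa=s=\infty$ and $\Lambda>16$, any successful algorithm must then satisfy $2^b(N+1)\ge c\,d\min\{\Lambda^{1/3},d^{1/6}\}$, whatever the value of $d$.

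### 4.2 A matching deterministic algorithm

We use a fully corrective greedy method that adds many coordinates at a time, as in [13, 22]. Let

$$\Phi(x)=F(x)+\frac{\epsilon}{4R^2}\|x\|^2,\qquad n=\lceil512\Lambda\rceil,\qquad\omega=\frac\epsilon{32R}.$$

For $\Lambda\ge3$, the function $\Phi$ is $2L$-smooth and $\epsilon/(2R^2)$-strongly convex.

**Algorithm 2.** Set $S_0=\emptyset$. For $k=0,\dots,K$, perform the following steps, and then output $x^K$.

**Step 1.** Let $y^k$ minimize $\Phi$ over vectors supported on $S_k$. Compute $x^k$, supported on $S_k$, with $\|x^k-y^k\|\le\omega/(4L)$.

**Step 2.** Compute the vector $\tilde g$ of the $d$ coordinate forward differences of $\Phi$ at $x^k$, with step $\omega/(2L)$.

**Step 3.** Let $T_k$ contain the $n$ indices outside $S_k$ with the largest $|\tilde g_j|$, or all such indices if fewer remain. Set $S_{k+1}=S_k\cup T_k$.

**Theorem 2.** *Let $\Lambda\ge3$, $\kappa\in[1,\infty]$ and $s\in\{1,2,\dots,\infty\}$. On every noise-free instance satisfying Assumptions 1–7 with these parameters, Algorithm 2 with $K=\lceil C_2\Psi\rceil$, for a universal $C_2$, achieves $F(x^K)-F(x^*)\le\epsilon$. It uses $O\big((d+\Lambda^{11/6}\ln\Lambda)\Psi\big)$ queries.*

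*Proof.* The numbers $\Delta_k=\Phi(y^k)-\Phi(x^*)$ are nonincreasing and at least $-\epsilon/4$. We count the indices with $\Delta_k>\epsilon/4$.

Fix such an index. Put $g=\nabla\Phi(y^k)$, $\alpha_k=\|g_{T_k}\|$ and $\beta_k=\|x^*_{T_k}\|$. The vector $g$ vanishes on $S_k$, and $\|\tilde g-g\|_\infty\le\omega$. A gradient step on the coordinates $T_k$ shows that

$$\alpha_k^2\le4L(\Delta_k-\Delta_{k+1})\le8L\Delta_k .\tag{9}$$

Outside $S_{k+1}$ we have $|g_j|\le\alpha_k/\sqrt n+2\omega$. Convexity and (9) give

$$\Delta_k\le-\langle g,x^*\rangle\le\alpha_k\beta_k+R\Big(\frac{\alpha_k}{\sqrt n}+2\omega\Big)\le\alpha_k\beta_k+\frac{\Delta_k}2 .$$

Thus $\alpha_k\beta_k\ge\Delta_k/2$. In particular, $T_k$ meets the support of $x^*$. The sets $T_k$ are disjoint, so there are at most $s$ such indices.

Now let $D=2^i\epsilon/2$ with $i\ge0$. Suppose that $t$ indices satisfy $\Delta_k\in(D/2,D]$, the first being $k_0$. Summing over them gives

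$$\sum\alpha_k^2\le6LD,\qquad\sum\beta_k\le R,\qquad\sum\beta_k^2\le\|y^{k_0}-x^*\|^2\le3D/\mu,$$

where the last inequality is used only under Assumption 6. Each product $\alpha_k\beta_k$ is at least $D/4$. The Hölder and Cauchy–Schwarz inequalities yield

$$t(D/4)^{2/3}\le(6LD)^{1/3}R^{2/3},\qquad tD/4\le\sqrt{18\kappa}\,D .$$

Hence $t\le17\min\{2^{-i/3}\Lambda^{1/3},\sqrt\kappa\}$. The sum over $i\ge0$ is at most a constant times the second entry in (2). So $\Delta_K\le\epsilon/4$ for a suitable $C_2$, and

$$F(x^K)\le\Phi(y^K)+L\|x^K-y^K\|^2\le F(x^*)+\frac\epsilon2+\frac{\omega^2}{16L}\le F(x^*)+\epsilon .$$

It remains to implement Step 1. For an $L'$-smooth, $\mu'$-strongly convex function with minimizer $y$, Nesterov's constant-step method started at $0$ has gap at most $L'(1-\sqrt{\mu'/L'})^t\|y\|^2$ after $t$ gradients [18, Section 2.2]. Here $L'/\mu'=4\Lambda$, and $\Phi(y^k)\le F(0)$ implies $\|y^k\|^2\le2\Lambda R^2$. So $O(\sqrt\Lambda\ln\Lambda)$ gradients give distance at most $\omega/(8L)$.

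Replace each gradient by forward differences on $S_k$ with step $\delta$. The error is at most $L\delta\sqrt d$, and each iteration is a Lipschitz map. A sufficiently small $\delta$, depending only on the problem parameters, therefore moves the result by at most $\omega/(8L)$. Since $|S_k|\le nK=O(\Lambda^{4/3})$, Step 1 costs $O(\Lambda^{11/6}\ln\Lambda)$ queries. Step 2 costs $d+1$. $\square$

**Corollary 1.** *Under the parameter restrictions of Theorem 1, the deterministic query complexity of noise-free instances is $\Theta(d\Psi)$. Without Assumptions 6 and 7 it is $\Theta\big(d\,(LR^2/\epsilon)^{1/3}\big)$.*

### 4.3 An algorithm with few random bits

We now show that the factor $2^{-b}d$ in Theorem 1 cannot be improved. The algorithm locates large gradient entries with a sketch in the spirit of [4], chosen from a short fixed list.

Given an integer $n\ge1$, a vector $g$ and an index $j$ with $g_j\ne0$, call a matrix $A$ *good for $(g,j)$* if

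- $|(A^\top Ag)_j|\ge\frac34|g_j|$, and
- fewer than $n$ entries of $A^\top Ag$ have absolute value at least $\frac14|g_j|$.

In that case $j$ is among the $n$ largest entries, in absolute value, of any vector at maximum-norm distance less than $\frac14|g_j|$ from $A^\top Ag$.

**Lemma 3.** *Let $1\le Q\le d$ be an integer and $q=\lceil nd/Q+8n^2\ln d\rceil$. There are matrices $A_1,\dots,A_Q\in\mathbb R^{q\times d}$ such that, for every $(g,j)$ with $g_j\ne0$, the fraction of them that are not good for $(g,j)$ is at most $C\|g\|^2/(ng_j^2)$.*

*Proof.* See Appendix A.2. $\square$

A single sketch can serve all iterations, provided that successful steps do not depend on which sketch was drawn. This way of reusing a seed is known in derandomization [9, 21].

**Theorem 3.** *Suppose that Assumptions 1–5 hold, $\Lambda\ge3$ and $2^b\le d$. There is a $b$-bit algorithm that achieves $F(\hat x)-F(x^*)\le\epsilon$ with probability at least $2/3$ using*

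$$O\Big(\Big(1+\frac{\sigma^2R^2}{\epsilon^2}\Big)\big(\Lambda^4d\,2^{-b}+\Lambda^7\ln d\big)\Big)$$

*queries.*

*Proof.* Put $\lambda=\epsilon/(72R)$, $K=\lceil96\Lambda\rceil$ and $M=1+\lceil\sigma^2/\lambda^2\rceil$. We first define a reference Frank–Wolfe sequence [10], starting at $x^0=0$.

At step $k$, average $f(\cdot,\xi)$ over $M$ new samples, and let $g^k$ be the gradient of this average at $x^k$. Let $\tilde g^k$ be its vector of coordinate forward differences with step $\lambda/L$, so that $\|\tilde g^k-g^k\|_\infty\le\lambda$. Let $j_k$ be the smallest index maximizing $|\tilde g_j^k|$. Set

$$v^k=\begin{cases}-R\,\mathrm{sign}(\tilde g^k_{j_k})\,e_{j_k}&\text{if }|\tilde g^k_{j_k}|>2\lambda,\\0&\text{otherwise,}\end{cases}\qquad x^{k+1}=x^k+\theta_k(v^k-x^k),\quad\theta_k=\frac2{k+2}.$$

We have $\langle\tilde g^k,v^k-x^*\rangle\le2\lambda R$ and $\mathbb E\|\tilde g^k-\nabla F(x^k)\|_\infty\le2\lambda$. Hence $\mathbb E\langle\nabla F(x^k),v^k-x^*\rangle\le6\lambda R$. By smoothness and convexity, $h_k=\mathbb E[F(x^k)-F(x^*)]$ satisfies

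$$h_{k+1}\le(1-\theta_k)h_k+6\theta_k\lambda R+2\theta_k^2LR^2 .$$

Induction gives $h_K\le8LR^2/(K+2)+6\lambda R\le\epsilon/6$. So $x^K$ is $\epsilon$-optimal with probability at least $5/6$.

The algorithm takes the matrices of Lemma 3 with $Q=2^b$ and draws one index $r\in[Q]$. At each step it estimates $A_rg^k$ by forward differences of the same sample average along the rows of $A_r$. By Assumption 4, a small enough step makes the resulting estimate of $A_r^\top A_rg^k$ accurate to $\lambda/4$ in maximum norm. The algorithm computes $\tilde g_j^k$ only for the $\min\{n,d\}$ indices where this estimate is largest in absolute value. It then applies the reference rule to those indices.

Couple the two sequences by using the same samples, and suppose that they agree up to $x^k$. If the reference has $v^k=0$, so does the algorithm. Otherwise $|g^k_{j_k}|>\lambda$, and the two steps agree whenever $A_r$ is good for $(g^k,j_k)$.

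The reference sequence is independent of $r$, and $\mathbb E\|g^k\|^2\le4L^2R^2+\lambda^2$ along it. By Lemma 3, the sequences separate with probability at most

$$\frac{CK(4L^2R^2+\lambda^2)}{n\lambda^2}=O(\Lambda^3/n).$$

This is at most $1/6$ for a suitable $n=O(\Lambda^3)$. The number of queries is at most $KM(q+n+1)$, which has the stated order. $\square$

**Remark 2.** Fix $L,R,\sigma,\epsilon$ with $\Lambda\ge C_1$, and let $d$ grow. By Theorems 1 and 3, the complexity of (1) for $b$-bit algorithms with success probability $2/3$ is $\Theta(d2^{-b})$ whenever $2^b\le d/\ln d$. A complexity polylogarithmic in $d$ requires $b\ge\log_2d-O(\ln\ln d)$, and $\lfloor\log_2d\rfloor$ bits suffice. For comparison, SI-SGF draws $d$ bits for each finite difference.

## 5 Concluding remarks

Solution sparsity gives dimension insensitivity only to randomized algorithms. In the regime of Theorem 1, the deterministic noise-free complexity is $\Theta(d\Psi)$, and a greedy method based on coordinate differences is optimal.

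Two gaps remain. We have not determined the deterministic complexity for $d$ below order $\Lambda^2\ln\Lambda$. When random bits or noise are present, Theorems 1 and 3 agree in their dependence on $d2^{-b}$ but not in their dependence on $\epsilon$.

## Appendix A. Technical proofs

### A.1 Proof of Proposition 1

Pad the rule with extra queries if necessary, and run it against Algorithm 1. Define

$$E=G_m-B,\qquad F_0(x)=\tfrac12\bar x^\top G_m\bar x,\qquad x^*=\sum_{i=1}^m\zeta_i\varsigma_ie_{j_i}.$$

Then $\|x^*\|_0\le m$ and $\|x^*\|_1\le\sqrt2\ell$. Put $\eta=8\tau^{-2}\sqrt{m\ell^5/d}\le10^{-5}$. Since $m\tau\le\ell$ and $\tau\le1\le\ell$, Lemma 2(b) gives

$$\|E\|\le\frac{\eta\tau}{\ell^2},\qquad\|E_m\|\le\frac{\eta\tau^2}\ell,\qquad\|\bar x^*-z\|\le\frac{\eta\tau}{\sqrt\ell}.\tag{10}$$

By Lemma 1(b), $\|\cdot\|_B$ is a norm on directions in $\mathbb R^d$. Let $\varrho=\tau/(12\sqrt\ell)$.

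**Step 1: every query satisfies $\|x-x^*\|_B>\varrho$.** Suppose that a query $x$ does not. Then $h=\bar x-z$ is orthogonal to $e_0$, and

$$\|h\|_B\le\varrho+\sqrt2\,\eta\tau/\sqrt\ell\le\tau/(6\sqrt\ell).$$

By Lemma 1, both $\langle a_m,\bar x\rangle$ and $\langle p_{m-1},\bar x\rangle$ are at least $\tau/2$. Also $\|\bar x\|\le\sqrt{3\ell}+4\ell\|h\|_B\le3\sqrt\ell$. Lemma 2(a) now gives the contradiction

$$0=\bar x^\top(G_m-G_{m-1})\bar x=-2\langle p_{m-1},\bar x\rangle\langle a_m,\bar x\rangle+\bar x^\top E_m\bar x\le-\frac{\tau^2}2+9\eta\tau^2<0 .$$

**Step 2: $F_0$ is almost stationary at $x^*$.** Let $r=\nabla F_0(x^*)$. We have $Bz=0$ and $\|\bar x^*\|\le2\sqrt\ell$. For every direction $h$, (10) and Lemma 1 yield

$$|\langle r,h\rangle|=|h^\top B(\bar x^*-z)+h^\top E\bar x^*|\le(\sqrt2+8)\frac{\eta\tau}{\sqrt\ell}\|h\|_B\le120\eta\varrho\|h\|_B .\tag{11}$$

Similarly, $|h^\top Eh|\le16\eta\|h\|_B^2$.

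**Step 3: correction.** The function $\chi(t)=\max\{1-t,0\}^3$ is twice continuously differentiable, with $|\chi'|\le3$ and $|\chi''|\le6$ on $[0,\infty)$. Define

$$\psi(h)=\chi(\|h\|_B^2/\varrho^2)\langle r,h\rangle,\qquad F(x)=F_0(x)-\psi(x-x^*).$$

Then $\nabla F(x^*)=0$. The function $\psi$ vanishes when $\|h\|_B\ge\varrho$. For $\|h\|_B\le\varrho$ and any direction $v$,

$$v^\top\nabla^2\psi(h)v=\Big(\frac{4\chi''\,(h^\top Bv)^2}{\varrho^4}+\frac{2\chi'\,\|v\|_B^2}{\varrho^2}\Big)\langle r,h\rangle+\frac{4\chi'\,h^\top Bv}{\varrho^2}\langle r,v\rangle .$$

By (11), its absolute value is at most $42\cdot120\,\eta\|v\|_B^2$. Therefore, at every point,

$$\tfrac12\|v\|_B^2\le v^\top\nabla^2F\,v\le\tfrac32\|v\|_B^2 .$$

Lemma 1 turns this into the stated Hessian bounds, and $x^*$ is the unique minimizer.

By Step 1 and Lemma 2(a), $F$ agrees with every answer. The rule is deterministic, so it selects the same points when run on $F$. Each of them satisfies $F(x)-F(x^*)\ge\frac14\|x-x^*\|_B^2\ge\tau^2/(576\ell)$. $\square$

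### A.2 Proof of Lemma 3

We use the following fact [23, Theorem 4.4.5]. An $n_1\times n_2$ matrix with independent centered entries of sub-Gaussian norm at most $\varkappa$ has spectral norm at most $C\varkappa(\sqrt{n_1}+\sqrt{n_2}+t)$ with probability at least $1-2e^{-t^2}$.

Choose all entries of all the $A_r$ independently and uniformly from $\{\pm q^{-1/2}\}$. Let $\phi_{rj}$ be the $j$th column of $A_r$, which is a unit vector. We claim that, with positive probability, the following hold for all $g$, all $r$ and all $j\ne l$:

$$|\langle\phi_{rj},\phi_{rl}\rangle|\le\frac1n,\qquad\frac1Q\sum_r\|A_rg\|^2\le C\|g\|^2,\qquad\frac1Q\sum_r\big((A_r^\top A_rg)_j-g_j\big)^2\le\frac{C\|g\|^2}n .\tag{12}$$

By Hoeffding's inequality, the first fails with probability at most $Qd^2e^{-q/(2n^2)}\le1/d$. For the second, apply the quoted fact with $t=2\sqrt d$ to the stacked $qQ\times d$ matrix, noting that $qQ\ge d$.

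For the third, fix $j$ and condition on $\phi_{1j},\dots,\phi_{Qj}$. The $Q\times(d-1)$ matrix with entries $\langle\phi_{rj},\phi_{rl}\rangle$, $l\ne j$, then has independent centered entries of sub-Gaussian norm $O(q^{-1/2})$. With the same $t$, its squared norm is $O(d/q)=O(Q/n)$. The total failure probability is at most $1/d+2(d+1)e^{-4d}<1$.

Fix matrices satisfying (12). By the third inequality and Markov's inequality, the first condition for being good fails for a fraction $O(\|g\|^2/(ng_j^2))$ of the indices $r$.

If the second condition fails, some $n$ columns of $A_r$ satisfy $|\langle\phi_{rl},A_rg\rangle|\ge|g_j|/4$. Their Gram matrix has norm at most $2$ by the first inequality, so $\|A_rg\|^2\ge ng_j^2/32$. By the second inequality, this also occurs for a fraction $O(\|g\|^2/(ng_j^2))$ of the indices. $\square$
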